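# The Minimax Rate for a Random Coefficient on a Market-Invariant Characteristic in Logit Demand with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moon, Shum and Weidner (2018) estimate random coefficients logit demand with interactive fixed effects at rate $(JT)^{-1/2}$, but exclude characteristics that are the same in all markets. We find the best possible rate when the random coefficient is attached to such a characteristic. Our model has one normal random coefficient, with standard deviation $\alpha$, on a characteristic whose values fill an interval. It has bounded product effects, $R$ bounded factors, independent errors, and prices that contain observed independent normal shocks. The numbers of products $J$ and markets $T$ grow proportionally. We show that $\alpha^{2R+2}$ can be estimated uniformly at rate $T^{-1/2}$, and that no estimator does uniformly better near any value of $\alpha$. The minimax rate for $\alpha$ is therefore $T^{-1/(4R+4)}$. The lower bound holds even if the factors are strong and their number and loadings are known.

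## 1 Introduction

In the demand model of Berry, Levinsohn and Pakes (1995), random coefficients determine which products are close substitutes. Moon, Shum and Weidner (2018, hereafter MSW) give the unobserved product quality in this model a factor structure. For $J$ products and $T$ markets, with $J/T$ converging to a positive constant, they show that their least squares-minimum distance estimator converges at rate $(JT)^{-1/2}$, provided that sufficiently relevant instruments are available.

Their assumptions exclude characteristics that do not vary across markets. Such characteristics are common in balanced panels. In Nevo (2001), for example, brand effects absorb the mean taste for the sugar content of a cereal, but the dispersion of that taste still has to be estimated. MSW point out that the regression coefficient on a low-rank regressor can be identified if the number of factors is known, and in the linear model the usual rate then survives under additional rank conditions (Bai 2009, Moon and Weidner 2017). We ask how far this carries over to a *random* coefficient.

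We study one normal random coefficient, with standard deviation $\alpha$, on a scalar market-invariant characteristic. Unobserved quality consists of product effects, $R$ factors and independent errors. Prices contain observed randomized shocks, so valid instruments exist. Under the assumptions of Section 2 we obtain two results.

First, no test can reliably distinguish two values of $\alpha$ whose powers $\alpha^{2R+2}$ differ by a small multiple of $T^{-1/2}$. This remains true when the factors are strong and their number and loadings are known. Second, an eigenvalue estimator recovers $\alpha^{2R+2}$ at rate $T^{-1/2}$, without any condition on factor strength or any high-level condition on instrument relevance. Together, the results show that the local minimax rate for $\alpha$ is

$$
\Lambda_T(\alpha)=T^{-1/2}\left(\alpha+T^{-1/(4R+4)}\right)^{-(2R+1)}. \tag{1.1}
$$

The rate of MSW thus cannot be attained uniformly at any value of $\alpha$. The worst-case rate is $T^{-1/8}$ with one factor and $T^{-1/12}$ with two. The price coefficient, in contrast, is still estimable at rate $(JT)^{-1/2}$.

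We are not aware of earlier minimax rates for a random coefficient in this model. For linear panels with $J$ and $T$ of the same order, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) attain the rate $(JT)^{-1/2}$ with any fixed number of possibly weak factors. Berry, Linton and Pakes (2004) and Armstrong (2016) study demand estimation with many products, and the latter shows that instruments built from rivals' characteristics can lose their power. Ketz (2019) analyzes the degeneracy at $\alpha=0$ without factors, where passing from $\alpha$ to $\alpha^2$ restores the usual rate. Exponents that depend on the size of a latent structure also arise in finite mixtures (Heinrich and Kahn 2018).

Our arguments borrow several ideas. The partially linear form of log shares is used by Lu, Shi and Tao (2023), and expansions in the taste variance by Salanié and Wolak (2019). Our instruments combine price shocks with rivals' characteristics, as in Borusyak, Cáceres Bravo and Hull (2025). The objective function resembles the rank statistic of Robin and Smith (2000). Gaussian quadrature is used for moment matching by Wu and Yang (2020).

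Section 2 presents the model and Section 3 the lower bound. Section 4 defines the estimator, Section 5 gives its rate, and Section 6 concludes. All proofs are in the appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The $r$-th largest eigenvalue and singular value of a matrix are $\mathrm{eig}_r$ and $\mathrm{sv}_r$. The variable $V$ is standard normal. Positive constants $c$ and $C$ may change from line to line and do not depend on $J$ or $T$.

## 2 Model

Consumer $i$ in market $t$ derives utility $\delta_{jt}+\alpha v_ix_j+\epsilon_{ijt}$ from product $j=0,\dots,J$. Here $v_i$ is standard normal and the $\epsilon_{ijt}$ are independent type I extreme value shocks. The outside good has $\delta_{0t}=x_0=0$. For $j\ge1$,

$$
\delta_{jt}=\beta p_{jt}+\nu_j+\lambda_j'f_t+e_{jt},\qquad \lambda_j,f_t\in\mathbb R^R ,
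$$

where $R\geq 0$ is fixed. The product effect $\nu_j$ includes the mean taste for $x_j$. Market shares are

$$
s_{jt}=\mathbb E_V\,\frac{\exp(\delta_{jt}+\alpha Vx_j)}{\sum_{k=0}^J\exp(\delta_{kt}+\alpha Vx_k)} .
$$

We work with the variance $a=\alpha^2\in[0,A]$, where $A>0$ is fixed. For each candidate variance $b$, the shares determine unique mean utilities $\delta_{jt}(b)$ (Berry 1994).

**Assumption 1 (Design).** The $x_j\in[-1,1]$ are non-random. Their empirical distribution $F_J$ converges weakly to a distribution $F$ with support $[-1,1]$. Moreover, $J,T\to\infty$ with $J/T\to\kappa^2\in(0,\infty)$.

**Assumption 2 (Data generating process).** For a constant $C_0$:

1. We have $1/C_0\le|\beta|\le C_0$. The $\nu_j$, $\lambda_j$ and $f_t$ are non-random and have norm at most $C_0$.
2. The $e_{jt}$ are independent across $j$ and $t$, with mean zero and $\mathbb E\exp(e_{jt}^2/C_0)\le2$.
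3. Prices are $p_{jt}=\bar p_{jt}+w_{jt}$, where $|\bar p_{jt}|\le C_0$ and the $w_{jt}$ are i.i.d. $\mathcal N(0,1)$, independent of $(\bar p,e)$.

We observe $s$, $p$, $w$ and $x$. The price component $\bar p$ may depend on the factors and errors in any way. As in MSW, the errors may be heteroscedastic. Let $\mathcal P(a)$ be the set of distributions of the data that satisfy Assumption 2 with variance $a$.

One representation of the shares is used throughout. Drop the index $t$, set $\mu_j=e^{\delta_j}/\sum_{k=0}^Je^{\delta_k}$, and regard $\mu$ as a distribution on $x_0,\dots,x_J$. Define

$$
D_\mu(u)=\sum_{j=0}^J\mu_je^{ux_j},\qquad
L_r(u;a,\mu)=\mathbb E\,D_\mu(u+\sqrt aV)^{-r},\qquad
W(u;a,\mu)=\log\frac{L_1(u;a,\mu)}{L_1(0;a,\mu)} .
$$

Shifting the mean of $V$ gives $s_j=\mu_je^{ax_j^2/2}L_1(ax_j;a,\mu)$. Hence $y_j=\log(s_j/s_0)$ satisfies

$$
y_j=\delta_j+K(x_j;a,\mu),\qquad K(x;a,\mu)=\tfrac12ax^2+W(ax;a,\mu). \tag{2.1}
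$$

## 3 Lower Bound

We call the factors *strong* if $\lambda'\lambda/J$ and the sample covariance matrix of $f_t$ have no eigenvalue below $1/C_0$.

**Theorem 3.1 (Lower bound).** *Let Assumption 1 hold, and let $C_0$ be sufficiently large, depending on $R$, $A$ and $F$. For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $J,T$. If $a,b\in[0,A]$ satisfy*

$$
|a^{R+1}-b^{R+1}|\le cT^{-1/2},
$$

*then every test $\phi$, that is, every function of the data with values in $[0,1]$, satisfies*

$$
\sup_{P\in\mathcal P(a)}\mathbb E_P\,\phi+\sup_{P\in\mathcal P(b)}\mathbb E_P(1-\phi)\ge1-\varepsilon .
$$

*This remains true if we require $\beta=-1$, $p=w$ and $\lambda_j=(x_j,\dots,x_j^R)'$, together with either one of the following:*

*(i) the errors are i.i.d. $\mathcal N(0,1)$;*

*(ii) the factors are strong, and the errors are normal with known variances.*

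*If $R\ge2$ and $a=0$, then in case (ii) we may also require $\nu=0$.*

The last statement covers the specification of unobserved quality in MSW, with $R$ strong factors and no separate product effects.

### 3.1 Discussion of the Lower Bound

We first explain the exponent informally. Let $c_l(\mu_t)$ be the $l$-th cumulant of $\mu_t$. For small $a$, equation (2.1) gives

$$
K(x_j;a,\mu_t)\approx\tfrac12ax_j^2-\sum_{l\ge1}\frac{a^l}{l!}\,x_j^l\,c_l(\mu_t).
$$

The first term is a product effect. Each later term is an interactive effect with loading $x_j^l$, and $R$ factors can conceal the first $R$ of them. Independent shocks move $c_{R+1}(\mu_t)$ by about $J^{-1/2}$. The first visible term therefore has a sum of squares of order $JT\cdot a^{2R+2}/J=Ta^{2R+2}$.

The difficulty is that the factors may not depend on the shocks. They cannot cancel the first $R$ terms, and must instead vary enough to drown them. That variation moves $c_{R+1}(\mu_t)$ as well, in general by much more than $J^{-1/2}$. The proof avoids this by choosing a baseline distribution $\mu$ whose first $6R+1$ moments are normal. At such a baseline, the feedback into the higher cumulants vanishes to the required order.

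The theorem is a worst-case statement about the fixed effects and error distributions. It does not conflict with the limit theorem of MSW, which presupposes relevant instruments. Faster rates may be possible in designs where $\mu_t$ varies substantially across markets.

## 4 Estimator

Fix an integer $n\ge R+1$ and let $g(x)=(1,x,\dots,x^n)'$.

**Definition.** The estimators $\widehat\beta$ and $\widehat a$ are obtained as follows.

*Step 1 (price coefficient).* Let $\widehat\beta=(JT)^{-1}\sum_{j,t}w_{jt}y_{jt}$.

*Step 2 (market summaries).* Let $\widehat z$ be the $T\times(n+1)$ matrix with rows

$$
J^{-1/2}\sum_{j=1}^Jw_{jt}\exp(\widehat\beta w_{jt}-y_{jt})\,g(x_j)' .
$$

For $b\in[0,A]$, form the $T\times(n+1)$ matrix with rows

$$
J^{-1/2}\sum_{j=1}^J\big[\delta_{jt}(b)-\widehat\beta p_{jt}\big]\,g(x_j)' ,
$$

subtract its column means, and call the result $\widehat r(b)$.

*Step 3 (eigenvalue minimization).* Let $\widehat a$ be the smallest minimizer over $[0,A]$ of

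$$
Q(b)=\frac1T\sum_{i=R+1}^{n+1}\mathrm{eig}_i\left[\widehat r(b)'\,(I_T+\widehat z\,\widehat z')\,\widehat r(b)\right].
$$

Equivalently,

$$
TQ(b)=\min_\Pi\left\{\|\widehat r(b)\Pi\|_F^2+\|\Pi\,\widehat r(b)'\,\widehat z\|_F^2\right\}, \tag{4.1}
$$

where $\Pi$ ranges over the orthogonal projections on $\mathbb R^{n+1}$ of rank $n+1-R$. The first term asks that little variation be left after $R$ directions are removed. The second asks that what is left be uncorrelated with the price shocks. The exponential weight in $\widehat z$ compensates for the fact that a product's price shock affects its rivals in proportion to its market share.

## 5 Rate of Convergence

**Theorem 5.1 (Upper bound).** *Let Assumptions 1 and 2 hold. There is an integer $n_0$, depending only on $R$, $A$ and $F$, such that for every fixed $n\ge n_0$,*

$$
\widehat\beta-\beta=O_p\big((JT)^{-1/2}\big),\qquad \widehat a^{\,R+1}-a^{R+1}=O_p\big(T^{-1/2}\big),
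$$

*uniformly over $a\in[0,A]$ and $P\in\mathcal P(a)$.*

If $A$ is sufficiently small, then $n_0=R+1$. For general $A$ we obtain $n_0$ by a compactness argument, which does not give its value.

The main step is Lemma A.4, which takes the place of an instrument relevance assumption. It shows that at a wrong variance $b$, the response of the inverted utilities to rivals' price shocks stays at a distance of at least $c|a^{R+1}-b^{R+1}|$ from every matrix of rank $R$. This holds even after averaging over arbitrarily different markets.

**Corollary 5.2 (Minimax rate).** *Let the conditions of Theorems 3.1 and 5.1 hold, and let $\Lambda_T$ be given by (1.1).*

*(i) The estimator $\widehat\alpha=\sqrt{\widehat a}$ satisfies $\widehat\alpha-\alpha=O_p(\Lambda_T(\alpha))$ uniformly.*

*(ii) For every $\varepsilon>0$ there is $c>0$ such that, for all large $J,T$, every $\alpha_0\in[0,\sqrt A]$ and every estimator $\widetilde\alpha$,*

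$$
\sup_{|\alpha-\alpha_0|\le\Lambda_T(\alpha_0)}\ \sup_{P\in\mathcal P(\alpha^2)}P\big(|\widetilde\alpha-\alpha|\ge c\Lambda_T(\alpha_0)\big)\ge\frac{1-\varepsilon}2 .
$$

*In particular, the minimax rate over $[0,\sqrt A]$ is $\Lambda_T(0)=T^{-1/(4R+4)}$.*

## 6 Conclusion

In the model of Section 2, a random coefficient on a market-invariant characteristic can be estimated consistently with any fixed number of interactive fixed effects. Its minimax rate is $T^{-1/(4R+4)}$, so each additional factor makes it slower, although the rate for the price coefficient is unaffected. Our results cover one normal random coefficient, independent price shocks and proportional $J$ and $T$. We have not determined the rates for several random coefficients or for price shocks that are strongly correlated across products.

## Appendix: Proofs

For two variances $a$ and $b$ we write

$$
d=|a-b|,\qquad\bar a=\max(a,b),\qquad\Delta=d\,\bar a^R .
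$$

Note that $d\bar a^{l-1}\le|a^l-b^l|\le l\,d\bar a^{l-1}$ for $l\geq 1$.

For a function $\chi$ on $[-1,1]$ let $\|\chi\|_{C^1}=\sup|\chi|+\sup|\chi'|$. For a signed measure $\eta$ on $x_0,\dots,x_J$ let

$$
\|\eta\|_*=\sup\Big\{\Big|\sum_j\chi(x_j)\eta_j\Big|:\ \|\chi\|_{C^1}\le1\Big\}.
$$

Integration by parts gives $\|\eta\|_*\le|\sum_j\eta_j|+\int_{-1}^1|\sum_{x_j\le x}\eta_j|\,dx$. Hence, if the $\eta_j$ are independent with mean zero and variance at most $C/J^2$, then

$$
\mathbb E\|\eta\|_*^2\le C/J. \tag{A.1}
$$

We use three standard facts about a standard normal vector $w$ (see Bogachev 1998). For a smooth function $G$ and a smooth vector field $u$ with the relevant moments, and for $q\geq 2$,

$$
\mathbb E[w_kG]=\mathbb E\,\partial_kG,\qquad
\|G-\mathbb EG\|_q\le C_q\big\|\,\|\nabla G\|\,\big\|_q,\qquad
\mathbb E(w'u-\operatorname{div}u)^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_F^2 .
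$$

We call these Stein's identity, the Poincaré inequality and the divergence inequality.

### A.1 Properties of the Inverse Demand

Fix a positive probability vector $\mu$, and let $s$ be the shares it generates under variance $a$. Let $\mu^b$ be the probability vector that generates the same shares under variance $b$. By (2.1), $\delta_j(b)=\delta_j+\Psi(x_j)$, where

$$
\Psi(x)=K(x;a,\mu)-K(x;b,\mu^b)=\tfrac12(a-b)x^2+H(ax;a,a,\mu)-H(bx;a,b,\mu) \tag{A.2}
$$

and $H(u;a,b,\mu)=W(u;b,\mu^b)$. With $L_r$ evaluated at $(b,\mu^b)$, define

$$
k_b(x,x')=e^{bxx'}\frac{L_2(bx+bx')}{L_1(bx)L_1(bx')},\qquad
\tilde k_b(x,x')=k_b(x,x')-k_b(0,x'),
$$

and let $(P_b\chi)(x)=\sum_{i=0}^J\tilde k_b(x,x_i)s_i\chi(x_i)$. Direct calculation gives

$$
\sum_{i=0}^Jk_b(x,x_i)s_i=1,\qquad
\frac{\partial K(x;b,\cdot)}{\partial\delta_i}\bigg|_{\mu^b}=-\tilde k_b(x,x_i)s_i . \tag{A.3}
$$

**Lemma A.1.** *The following statements hold uniformly in $J$, $\mu$ and $a,b\in[0,A]$.*

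*(i) The ratios $s_j/\mu_j$, and $k_b$ on $[-1,1]^2$, lie between two positive constants.*

*(ii) The operator $I-P_b$ has a bounded inverse on $C^1[-1,1]$. If $\chi-P_b\chi=\chi_0$, then $\max_j|\chi(x_j)|\le C\max_j|\chi_0(x_j)|$.*

*(iii) The function $\Psi$, as an element of $C^1[-1,1]$, has bounded derivatives of each order in $(a,b,\mu)$. The function $H$ has bounded derivatives of each order in $(u,a,b,\mu)$ for $|u|\le A$. Directions in $\mu$ are measured by $\|\cdot\|_*$.*

**Proof.** Part (i) follows from $e^{-|u|}\le D_\mu(u)\le e^{|u|}$.

For (ii), let $\operatorname{osc}\chi=\max_j\chi(x_j)-\min_j\chi(x_j)$. The matrix with entries $k_b(x_j,x_i)s_i\ge cs_i$ is stochastic, so it contracts the oscillation by the factor $1-c$. Thus $\chi-P_b\chi=\chi_0$ implies $\operatorname{osc}\chi\le c^{-1}\operatorname{osc}\chi_0$. Since $P_b$ annihilates constants, $\|P_b\chi\|_{C^1}\le C\operatorname{osc}\chi$. This gives both bounds and shows that $I-P_b$ is injective. It is invertible because $P_b$ has finite rank.

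For (iii), extend $L_r$, $W$ and $K$ to positive measures with mass in $[1/C,C]$. The functions $W$ and $K$ do not depend on the mass. For a signed measure $\eta$ we have $|\partial_u^iD_\eta(u)|\le C_ie^{2|u|}\|\eta\|_*$. Also, $\partial_bL_r=\frac12\partial_u^2L_r$ when the measure is held fixed. Since $V$ has all exponential moments, $L_r$, $W$ and $K$ have bounded derivatives of each order on bounded sets of $u$ and $x$.

Because $|\partial_uW|\le1$, we have $\|\Psi\|_{C^1}\le C$. The function $\Psi$ solves

$$
\Psi+K(\cdot\,;b,e^\Psi\mu)-K(\cdot\,;a,\mu)=0 .
$$

The left side has bounded derivatives of each order in $(\Psi,a,b,\mu)$, since $\|\chi\eta\|_*\le C\|\chi\|_{C^1}\|\eta\|_*$. By (A.3), its derivative in $\Psi$ is $I-P_b$. The implicit function theorem gives smoothness. Differentiating the equation $m$ times expresses an $m$-th derivative of $\Psi$ as $(I-P_b)^{-1}$ applied to bounded multilinear expressions in lower derivatives. Induction proves the claim for $\Psi$, and the chain rule gives it for $H$. ∎

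Since $\|\partial\mu/\partial\delta_k\|_*\le2\mu_k$, any function $G(\mu)$ with a bounded first derivative satisfies

$$
|\partial G/\partial\delta_k|\le C\mu_k. \tag{A.4}
$$

Write $H(u)=\sum_{l=1}^RH_lu^l+u^{R+1}H_*(u)$, with the integral form of the Taylor remainder. Then

$$
\Psi(x;\mu)=\tfrac12(a-b)x^2+\sum_{l=1}^R\psi_l(\mu)x^l+\rho(x;\mu), \tag{A.5}
$$

where

$$
\begin{aligned}
\psi_l(\mu)&=a^lH_l(a,a,\mu)-b^lH_l(a,b,\mu),\\
\rho(x;\mu)&=(ax)^{R+1}H_*(ax;a,a,\mu)-(bx)^{R+1}H_*(bx;a,b,\mu).
\end{aligned}
$$

Both vanish at $b=a$. Differentiating in $b$ and using Lemma A.1 shows that, for $a\neq b$,

$$
\frac{\psi_l(\mu)}{d\bar a^{l-1}}\ \text{ and }\ \frac{\rho(x;\mu)}{\Delta}\ \text{ are bounded, together with their first two derivatives in }\mu. \tag{A.6}
$$

### A.2 Proof of the Lower Bound

Throughout this subsection $\lambda(x)=(x,\dots,x^R)'$ and $\lambda_j=\lambda(x_j)$.

**Lemma A.2.** *There is $\varsigma>0$ such that, for all large $J$, there are weights $\omega_0=1$ and $\omega_1,\dots,\omega_J\in[3,C]$ for which $\gamma=\omega/\sum_j\omega_j$ has the same first $6R+1$ moments as $\mathcal N(0,\varsigma^2)$.*

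**Proof.** Let $m=6R+1$. Gaussian quadrature with $m+1$ nodes has positive weights and reproduces the first $m$ moments of $\mathcal N(0,\varsigma^2)$. For small $\varsigma$ the nodes lie in $(-1,1)$. Every nonzero polynomial of degree at most $m$ that is nonnegative on $[-1,1]$ therefore has positive expectation under $\mathcal N(0,\varsigma^2)$. So the normal moment vector is interior to the convex hull of $\{(x,\dots,x^m):|x|\le1\}$.

The means of an exponential family on a compact set fill the interior of this convex hull. Hence there is a polynomial $q$ such that $e^q\,dF$, once normalized, has these moments. Choose the constant term so that $e^q\ge4$ on $[-1,1]$.

Set $\omega_j=e^{q(x_j)}+q_J(x_j)$ for $j\ge1$, where the polynomial $q_J$ has degree at most $m$ and solves

$$
J^{-1}\sum_{j=0}^J\omega_jx_j^l=\int x^le^{q}\,dF,\qquad l=0,\dots,m .
$$

This is a linear system for the coefficients of $q_J$. Its matrix converges to a positive definite limit and its right side converges to zero. Thus $q_J\to0$ uniformly on $[-1,1]$. ∎

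For $\varphi\in\mathbb R^R$, let $\gamma_\varphi$ be the probability measure proportional to $e^{\lambda(x)'\varphi}\gamma$. The next lemma bounds the feedback discussed in Section 3.1.

**Lemma A.3.** *For $|x|\le1$, $a,b\in[0,A]$, $\varphi\in\mathbb R^R$ and $1\le l\le R$,*

$$
\left|\frac{\partial\rho(x;\gamma_\varphi)}{\partial\varphi_l}\right|\le C\,d\,\Big(\bar a+\sum_{m=1}^R|\varphi_m|^{1/m}\Big)^{2R+1-l}.
$$

*If $R\ge2$, then also $|\rho(x;\gamma)|\le C\bar a^{2R+2}$.*

**Proof.** In Parts 1 and 2 we hold $J$ fixed and let a scalar $h$ decrease to zero. Part 3 gives uniformity in $J$.

*Part 1.* Consider probability measures

$$
\eta_h\propto\exp\{h\theta x^2+S(h,hx)\}\,\gamma,
$$

where $S$ is smooth and $S(0,0)=0$. Let $\varsigma_h^2=\varsigma^2/(1-2h\theta\varsigma^2)$. We claim that for $R+1\le l\le2R+1$, the Taylor coefficient of $u^l$ in $W(u;hb,\eta_h)$ is

$$
-\mathbb 1\{l=2\}\,\frac{\varsigma_h^2}{2(1+hb\varsigma_h^2)}+O(h^{R+1}). \tag{A.7}
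$$

Call a family of polynomials of degree at most $R$ *graded* if its constant term is $1+O(h)$ and its $l$-th coefficient is $O(h^l)$. Up to $O(h^{R+1})$, the function $e^{S(h,hx)}$ equals its Taylor polynomial $p_h(x)$ of order $R$ in $h$, which is graded.

The Taylor coefficients of $e^{h\theta x^2}p_h(x)$ in $h$, up to order $R$, are polynomials of degree at most $2R$ in $x$. By Lemma A.2, the first $4R+1$ moments of $\eta_h$ therefore agree up to $O(h^{R+1})$ with those of the normalized signed measure proportional to $p_h(x)\,\mathcal N(0,\varsigma_h^2)(dx)$.

The moment generating function of the latter is proportional to

$$
e^{\varsigma_h^2u^2/2}\,\mathbb E\,p_h(\varsigma_h^2u+\varsigma_hV),
$$

and the second factor is a graded polynomial in $u$. The $l$-th Taylor coefficient of the reciprocal or the logarithm of a graded polynomial is $O(h^l)$. So the derivatives of $1/D_{\eta_h}$ at zero, up to order $4R+1$, agree up to $O(h^{R+1})$ with those of $e^{-\varsigma_h^2u^2/2}\tilde p_h(u)$, for some graded $\tilde p_h$.

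For either of these two functions, call it $G$, Taylor's theorem gives

$$
\mathbb E\,G^{(l)}(\sqrt{hb}\,V)=\sum_{i=0}^R\frac{(hb/2)^i}{i!}G^{(l+2i)}(0)+O(h^{R+1}).
$$

Hence we may use the second function in place of the first to compute the derivatives of $L_1$ at zero up to order $2R+1$, with error $O(h^{R+1})$. Put $\iota=1+hb\varsigma_h^2$. Completing the square shows that the convolution of the second function with $\mathcal N(0,hb)$ is

$$
\iota^{-1/2}\,e^{-\varsigma_h^2u^2/(2\iota)}\ \mathbb E\,\tilde p_h\big(u/\iota+\sqrt{hb/\iota}\,V\big).
$$

The last factor is again graded. Taking logarithms proves (A.7).

*Part 2.* Replace $(a,b,\varphi_1,\dots,\varphi_R)$ by $(ha,hb,h\varphi_1,\dots,h^R\varphi_R)$. Then $\mu=\gamma_\varphi$ has the form in Part 1 with $\theta=0$. By (A.2), the measure $\mu^{hb}\propto e^\Psi\mu$ has that form with $\theta=(a-b)/2$. Neither value of $\theta$ depends on $\varphi$.

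The function $\rho$ is the difference between the Taylor remainders, after degree $R$, of $W(u;ha,\mu)$ at $u=hax$ and of $W(u;hb,\mu^{hb})$ at $u=hbx$. Apply (A.7) to the terms of degree $R+1$ to $2R+1$, and bound the rest by $O(h^{2R+2})$. It follows that $\rho$ equals a term that does not depend on $\varphi$, plus $O(h^{2R+2})$. The first term is zero if $R\ge2$.

*Part 3.* Give weight one to $a$ and $b$ and weight $m$ to $\varphi_m$. By Part 2, for each $J$, the Taylor series of $\rho(x;\gamma_\varphi)-\rho(x;\gamma)$ in $(a,b,\varphi)$ at the origin has no monomial of weight below $2R+2$. So the series of $\partial_b\partial_{\varphi_l}\rho(x;\gamma_\varphi)$ has none of weight below $2R+1-l$.

The derivatives of $\gamma_\varphi$ in $\varphi$ are bounded in total variation. By Lemma A.1, the derivatives of $\rho(x;\gamma_\varphi)$ of each order are thus bounded uniformly in $J$ and $(a,b,\varphi)$. Taylor's theorem now gives

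$$
|\partial_b\partial_{\varphi_l}\rho(x;\gamma_\varphi)|\le C\Big(\bar a+\sum_m|\varphi_m|^{1/m}\Big)^{2R+1-l}
$$

when the expression in parentheses is at most one. Otherwise the inequality follows from boundedness. Integrating in $b$ from $b=a$, where $\rho$ vanishes, proves the first claim. The second follows from the same Taylor argument applied to $\rho(x;\gamma)$. ∎

**Proof of Theorem 3.1.** We may assume $a\ne b$. In this proof $c$ denotes only the constant in the theorem. We construct one mixture of models for each variance and bound the Kullback–Leibler divergence between the two.

*Part 1: the two mixtures.* Set $\beta=-1$, $p=w$ and $\nu_j=\log\omega_j-1\geq 0$. In case (i) let $\bar f_t=0$. In case (ii) let $\bar f_t$ cycle through the coordinate vectors of $\mathbb R^R$ multiplied by $\pm1/4$. Put

$$
\sigma_{jt}^2=1-2\lambda_j'\bar f_t\in[\tfrac12,\tfrac32].
$$

For a constant $B\geq 1$ to be chosen, let $\tau_l=Bd\bar a^{l-1}$, and let $\tau$ be the diagonal matrix with these entries. Since $d^{R+1}\le\Delta\le cT^{-1/2}$, the $\tau_l$ tend to zero at a polynomial rate. Let $\zeta_t\in\mathbb R^R$ and $\tilde e_t\in\mathbb R^J$ be standard normal vectors, independent of each other, across $t$, and of $w$.

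The first mixture has variance $a$ and

$$
\delta_{jt}=-w_{jt}+\nu_j+\lambda_j'(\bar f_t+\tau\zeta_t)+\sigma_{jt}\tilde e_{jt}.
$$

Fix a market and drop $t$. Let $\mu$ be the weights generated by this $\delta$, and let $\bar\mu=\gamma_{\tau\zeta}$. Our choice of variances ensures that $\mathbb E(e^{\delta_j}\mid\zeta)=\omega_je^{\lambda_j'\tau\zeta}$.

For positive measures $m_1,m_2$, the normalized measures differ in $\|\cdot\|_*$ by at most $2\|m_1-m_2\|_*$ divided by the mass of $m_2$. Together with (A.1), this gives the first of the bounds

$$
\mathbb E\|\mu-\bar\mu\|_*^2\le C/J,\qquad\mathbb E\|\mu\|^2\le C/J. \tag{A.8}
$$

The second follows from Jensen's inequality in the form

$$
J\mu_k\le e^{\delta_k}\,J^{-1}\sum_{j=1}^Je^{-\delta_j}. \tag{A.9}
$$

For large $J$ the constants in (A.8) do not depend on $B$.

Define $U\in\mathbb R^R$ and $Y\in\mathbb R^J$ by

$$
U_l=\frac{\psi_l(\mu)-\psi_l(\gamma)}{\tau_l},\qquad Y_j=\frac{\rho(x_j;\mu)-\rho(x_j;\gamma)}{\sigma_j}.
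$$

Let $\bar U(\zeta)$ and $\bar Y(\zeta)$ be the same expressions with $\bar\mu$ in place of $\mu$. The second mixture has variance $b$ and

$$
\delta_{jt}=-w_{jt}+\nu_j+\Psi(x_j;\gamma)+\lambda_j'\big\{\bar f_t+\tau[\zeta_t+\bar U(\zeta_t)]\big\}+\sigma_{jt}\tilde e_{jt}.
$$

In both mixtures the factors are independent of $(w,\tilde e)$, and they differ from $\bar f_t$ by $o_p(1)$ uniformly in $t$. Hence, conditional on the $\zeta_t$, the two models belong to the required subsets of $\mathcal P(a)$ and $\mathcal P(b)$ with probability tending to one.

*Part 2: a change of variables.* Fix $w$. By (A.5), the shares that the first mixture produces from $(\zeta,\tilde e)$ equal those that the second produces from $(\zeta^*,\tilde e+Y)$, where $\zeta^*$ solves

$$
\zeta^*+\bar U(\zeta^*)=\zeta+U .
$$

By (A.4) and (A.6), for large $J$ and all values of the arguments,

$$
\begin{gathered}
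\|\nabla_\zeta U\|_F+\|\nabla\bar U\|_F+\|\nabla^2\bar U\|_F\le C/B,\qquad
\|\nabla_{\tilde e}U\|_F\le C\|\mu\|/B,\\
\|\nabla_\zeta Y\|_F\le C\sqrt J\Delta,\qquad
\|\nabla_{\tilde e}Y\|_F\le C\sqrt J\Delta\|\mu\| .
\end{gathered}\tag{A.10}
$$

For large $B$ the solution $\zeta^*$ is therefore unique and smooth. It satisfies $\|\zeta^*-\zeta\|\le2\|U-\bar U(\zeta)\|$ and

$$
\begin{aligned}
\nabla_\zeta\zeta^*-I&=[I+\nabla\bar U(\zeta^*)]^{-1}[\nabla_\zeta U-\nabla\bar U(\zeta^*)],\\
\nabla_{\tilde e}\zeta^*&=[I+\nabla\bar U(\zeta^*)]^{-1}\nabla_{\tilde e}U.
\end{aligned}\tag{A.11}
$$

Let $\Xi=(\zeta^*-\zeta,Y)$, regarded as a function of $X=(\zeta,\tilde e)$. We have $\|\mu\|\le1$ and $\sqrt J\Delta\le Cc$. So $\|\nabla\Xi\|_F\le1/2$ everywhere if $B$ is large and $c$ is small, and $X\mapsto X+\Xi$ is then a diffeomorphism. The Kullback–Leibler divergence of the law of $X+\Xi$ from the law of $X$ is

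$$
\mathbb E\left[X'\Xi+\tfrac12\|\Xi\|^2-\log\det(I+\nabla\Xi)\right]\le\mathbb E\left[\tfrac12\|\Xi\|^2+\|\nabla\Xi\|_F^2\right]. \tag{A.12}
$$

Here we used Stein's identity and the inequality $|\operatorname{tr}M-\log\det(I+M)|\le\|M\|_F^2$, valid for $\|M\|_F\le1/2$. Applying the same map to two random vectors cannot increase their divergence. So (A.12), averaged over $w$, bounds the divergence between the two distributions of the data in one market.

*Part 3: the size of the divergence.* The derivative of $\mu$ with respect to $\zeta_l$ is $\tau_l(x^l-\int x^ld\mu)\mu$, which is a Lipschitz function of $\mu$ in $\|\cdot\|_*$. The same formula holds for $\bar\mu$. Hence (A.6) gives

$$
\begin{aligned}
\|U-\bar U\|+\|\nabla_\zeta(U-\bar U)\|_F&\le CB^{-1}\|\mu-\bar\mu\|_*,\\
\|Y-\bar Y\|+\|\nabla_\zeta(Y-\bar Y)\|_F&\le C\sqrt J\Delta\|\mu-\bar\mu\|_* .
\end{aligned}
$$

To bound $\bar Y$, note that $|\tau_m\zeta_m|\le B\bar a^m\|\zeta\|$. Lemma A.3 yields

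$$
\left|\frac{\partial\bar Y_j}{\partial\zeta_l}\right|\le C_B\,(d\bar a^{l-1})(d\bar a^{2R+1-l})(1+\|\zeta\|)^{2R}=C_B\Delta^2(1+\|\zeta\|)^{2R},
$$

where $C_B$ may depend on $B$. Since $\bar Y(0)=0$, we obtain

$$
\mathbb E\big[\|\bar Y\|^2+\|\nabla\bar Y\|_F^2\big]\le C_BJ\Delta^4\le C_B\Delta^2 .
$$

Together with (A.8), (A.10) and (A.11), these bounds show that (A.12), averaged over $w$, is at most $C/(B^2J)+C_B\Delta^2$.

Markets are independent under each mixture, so the total divergence is at most $C/B^2+C_Bc^2$. Choose $B$ large and then $c$ small. By Pinsker's inequality, the total variation distance between the mixtures is then at most $\varepsilon/2$. With the last paragraph of Part 1, this proves the inequality for tests.

*Part 4: no product effects.* Let $R\ge2$ and $a=0$. Remove $\nu_j$ from both mixtures and add $2\nu_j$ to $\sigma_{jt}^2$. This leaves $\mathbb E(e^{\delta_j}\mid\zeta)$ unchanged.

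It remains to remove $\Psi(x_j;\gamma)$ from the second mixture. By (A.5), it equals $\lambda_j'\varphi_0+\rho(x_j;\gamma)$ for a vector $\varphi_0=O(d)$. Add $\varphi_0$ to the factors of the second mixture, and add the constant $\rho(x_j;\gamma)/\sigma_j$ to $Y_j$. By Lemma A.3 this constant is $O(b^{2R+2})=O(\Delta^2)$. It contributes $O(J\Delta^4)$ to the bound on (A.12), which does not change the conclusion. ∎

### A.3 Proof of the Upper Bound

Differentiating (A.2) and using (A.3) gives

$$
\frac{\partial\Psi(x)}{\partial\delta_k}=N(x,x_k)s_k,
$$

where the kernel $N$ depends on $(a,b,\mu)$ and is the unique solution of

$$
N(x,x')=\tilde k_b(x,x')-\tilde k_a(x,x')+\sum_{i=0}^J\tilde k_b(x,x_i)s_iN(x_i,x'). \tag{A.13}
$$

By Lemma A.1(ii),

$$
\max_i|N(x_i,x')|\le C\max_i|k_b(x_i,x')-k_a(x_i,x')|. \tag{A.14}
$$

The same lemma shows that $N$ and $\partial_{x'}N$ are bounded on $[-1,1]^2$.

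**Lemma A.4.** *There are $n_0$ and $c>0$ such that the following holds for $n\ge n_0$, all large $J$ and all $a,b\in[0,A]$. If $\bar N$ is the average of $N$ under any probability distribution for $\mu$, then*

$$
\mathrm{sv}_{R+1}\left[\iint g(x)\bar N(x,x')g(x')'\,dF_J(x)\,dF_J(x')\right]\ge c\,|a^{R+1}-b^{R+1}| .
$$

**Proof.** We may assume $a\neq b$. The left side is nondecreasing in $n$, and it suffices to bound it below by $c\Delta$.

*Part 1: small variances.* Take $n=R+1$ and $\bar a\le1$. We have $k_b(x,x')=G(bx;b,x')$, where

$$
G(u;b,x')=e^{ux'}\frac{L_2(u+bx')}{L_1(u)L_1(bx')} .
$$

By Lemma A.1 and its proof, $G$ has bounded derivatives in $(u,b)$. At $b=0$ it equals $e^{ux'}/D_s(u)$. The coefficient of $u^l$ in this last function is a polynomial $q_l(x')$ with bounded coefficients and leading term $(x')^l/l!$.

Expand $G$ in $u$ to degree $R+1$, and recall that $|b^l-a^l|\geq d\bar a^{l-1}$. On $[-1,1]^2$, the difference $\tilde k_b-\tilde k_a$ then takes the form

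$$
\sum_{l=1}^{R+1}x^l\,(b^l-a^l)\,[q_l(x')+\vartheta_l(x')]+O(d\bar a^{R+1}),\qquad\sup|\vartheta_l|\le C\bar a. \tag{A.15}
$$

By (A.14), the sum in (A.13) contributes $O(d\bar a^l)$ to the coefficient of $x^l$ and $O(d\bar a^{R+2})$ to the remainder. So $N$ also has the form (A.15). The leading term of $q_l$ does not depend on $\mu$, so this form is preserved by averaging.

The matrix in the lemma therefore equals

$$
M_1\operatorname{diag}(b^l-a^l)_{l=1}^{R+1}M_2'+O(d\bar a^{R+1}).
$$

The columns of $M_1$ are $\int g(x)x^l\,dF_J$. Those of $M_2$ are $\int g\,(\bar q_l+\bar\vartheta_l)\,dF_J$, where bars denote averages over $\mu$. The matrix $\int gg'\,dF_J$ has a positive definite limit, and the coefficients of the $\bar q_l$ form a bounded triangular array with diagonal $1/l!$. Hence the smallest singular values of $M_1$ and $M_2$ are bounded away from zero when $\bar a$ is small.

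The singular value in the lemma is then at least $cd\bar a^R-Cd\bar a^{R+1}$. This proves the claim for $\bar a\le a_0$, for some $a_0>0$.

*Part 2: growth of the kernel.* Now let $\bar a\ge a_0$. We study $N$ outside $[-1,1]^2$.

If $|\operatorname{Im}u|\le1$, then $D_\mu(u)$ has argument in $[-1,1]$, and

$$
\cos(1)\,D_\mu(\operatorname{Re}u)\le|D_\mu(u)|\le D_\mu(\operatorname{Re}u).
$$

So $L_1$ and $L_2$ are analytic in this strip, and $|L_1(u)|\ge ce^{-|\operatorname{Re}u|}$. Lemma A.1 gives $|\partial_b\log\mu_j^b|\le C$. Thus the derivative of $D_{\mu^b}(u)$ in $b$, and its first two derivatives in $u$, are bounded in modulus by $C|D_{\mu^b}(u)|$.

It follows that $k_b$ and its total derivative in $b$ are analytic on $\{|\operatorname{Im}x|,|\operatorname{Im}x'|<1/(2A)\}$. They are bounded on compact subsets of this set, uniformly in $J,a,b,\mu$. By (A.13) and (A.14), the same is true of $N/(b-a)$.

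For real $u$, the same bounds give $|\partial_u\log L_r|\le r$ and $|\frac d{db}\log L_r|\le C$. Hence, for real $x$ and $x'$,

$$
\log k_b=bxx'+O(1+|x|+|x'|),\qquad\frac d{db}\log k_b=xx'+O(1+|x|+|x'|).
$$

The quotient $(k_b-k_a)/(b-a)$ is the average of the derivative of $k$ over the interval between $a$ and $b$. For $xx'\geq 1$, the average of $xx'e^{b'xx'}$ over $b'$ in that interval lies between $ce^{\bar axx'}$ and $xx'e^{\bar axx'}$. For $x,x'\geq 1$, all other terms in (A.13), divided by $d$, are at most $e^{C(x+x')}$ in absolute value.

Since $\bar a\ge a_0$, there are therefore constants $X_0$ and $C_1$ such that

$$
e^{\bar axx'-C_1(x+x')}\le\frac{N(x,x')}{b-a}\le e^{\bar axx'+C_1(x+x')}\qquad\text{for }x,x'\ge X_0. \tag{A.16}
$$

All of these bounds are uniform in $\mu$, so they also hold for $\bar N$.

*Part 3: compactness.* Suppose the claim fails on $\bar a\ge a_0$. Then there is a sequence with $n,J\to\infty$ along which the singular value, divided by $d$, tends to zero. By Montel's theorem, along a subsequence $\bar N/(b-a)$ converges locally uniformly to an analytic kernel $N_\infty$, and $\bar a\to a_\infty\ge a_0$. The limit satisfies (A.16) with $a_\infty$ in place of $\bar a$.

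Every finite matrix of moments of $N_\infty$ under $F\otimes F$ has rank at most $R$. Polynomials are dense in $L^2(F)$ and $F$ has support $[-1,1]$. So all determinants $\det[N_\infty(u_i,u_j')]_{i,j\le R+1}$ vanish for arguments in $[-1,1]$. By analyticity they vanish for all real arguments.

Now take $R+1$ points $u_i\ge X_0$ that are more than $2C_1/a_\infty$ apart. By (A.16), each function $N_\infty(u_i,\cdot)$ grows exponentially faster than the previous one. These $R+1$ functions are thus linearly independent, so one of the determinants is nonzero. This is a contradiction. ∎

**Proof of Theorem 5.1.** All bounds below are uniform over the model class.

*Part 1: conditioning.* Let $\bar\delta_{jt}=\delta_{jt}-\beta w_{jt}$, so that $|\bar\delta_{jt}|\le C+|e_{jt}|$. By a fourth moment bound and a union bound, for large enough $C$ the event

$$
\max_tJ^{-1}\sum_je^{2|\bar\delta_{jt}|}\le C
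$$

has probability $1-O(T/J^2)$. We condition on $(\bar p,e)$ in this event, and $\mathbb E$ now denotes expectation over $w$. Markets are then independent.

Lemma A.1(i), (A.9) and the inequalities of Minkowski, Hölder and Jensen give, for each $q$,

$$
\big\|\,\|\mu_t\|\,\big\|_q\le C_qJ^{-1/2},\qquad\|Js_{0t}\|_q\le C_q,\qquad\mathbb E[Js_{0t}]\ge c. \tag{A.17}
$$

Let $K_{jt}=y_{jt}-\delta_{jt}$, which is bounded. By (A.4) and the Poincaré inequality,

$$
\|K_{jt}-\mathbb EK_{jt}\|_q+\|\partial_b\Psi_t(x_j)-\mathbb E\,\partial_b\Psi_t(x_j)\|_q\le C_qJ^{-1/2}. \tag{A.18}
$$

*Part 2: the first two steps of the estimator.* We have $y_{jt}=\beta w_{jt}+\bar\delta_{jt}+K_{jt}$. The first two terms contribute $\beta+O_p((JT)^{-1/2})$ to $\widehat\beta$. For the third, $|\sum_j\partial K_{jt}/\partial w_{jt}|\le C$ by (A.4). The divergence inequality then shows that $\sum_jw_{jt}K_{jt}$ is a bounded term plus a term with mean zero and variance $O(J)$. Hence $\widehat\beta-\beta=O_p(1/J)$, which is the first claim.

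Let $z$ and $r(b)$ be defined like $\widehat z$ and $\widehat r(b)$, with $\beta$ in place of $\widehat\beta$. Within distance one of $\beta$, the derivatives of these matrices with respect to the price coefficient have Frobenius norm $O_p(\sqrt{JT})$. So $\|\widehat z-z\|_F$ and $\sup_b\|\widehat r(b)-r(b)\|_F$ are $O_p(1)$.

Let $\bar z$ be the matrix with rows $\bar z_t'$, where

$$
\bar z_t=J^{-1/2}\sum_kw_{kt}\,e^{-\bar\delta_{kt}-\mathbb EK_{kt}}\,g(x_k).
$$

The $\bar z_t$ are independent, centered normal vectors with bounded variance. The coordinate of $z_t-\bar z_t$ that corresponds to $x^l$ equals $w_t'u$, where

$$
u_k=J^{-1/2}x_k^l\,e^{-\bar\delta_{kt}}\big(e^{-K_{kt}}-e^{-\mathbb EK_{kt}}\big).
$$

By (A.18), $\mathbb E\|u\|^2\le C/J$. By (A.4), $\|\nabla u\|_F+|\operatorname{div}u|\le C\|\mu_t\|$. The divergence inequality gives $\mathbb E\|z_t-\bar z_t\|^2\le C/J$, and so $\|\widehat z-\bar z\|_F=O_p(1)$. Consequently, uniformly in $b$ and $\Pi$,

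$$
\|\Pi\,\widehat r(b)'\,\widehat z-\Pi\,r(b)'\bar z\|_F\le O_p(1)\,\|\widehat r(b)\Pi\|_F+O_p(\sqrt T). \tag{A.19}
$$

*Part 3: the objective at the true value.* Choose $\Pi_0$ of rank $n+1-R$ with $\Pi_0\sum_jg(x_j)\lambda_j'=0$. Demeaning removes the product effects, so $r(a)\Pi_0$ involves only the errors. By Assumption 2, $\|r(a)\Pi_0\|_F=O_p(\sqrt T)$. Since $r(a)$ does not depend on $w$,

$$
\mathbb E\|\Pi_0r(a)'\bar z\|_F^2\le C\|r(a)\Pi_0\|_F^2 .
$$

With (A.19) this gives $Q(\widehat a)\le Q(a)=O_p(1)$. Let $\widehat\Pi$ attain the minimum in (4.1) at $\widehat a$. Using (A.19) again,

$$
\|r(\widehat a)\widehat\Pi\|_F=O_p(\sqrt T),\qquad\|\widehat\Pi\,r(\widehat a)'\bar z\|_F=O_p(\sqrt T). \tag{A.20}
$$

*Part 4: the component that responds to price shocks.* Write $r(b)=\mathbb Er(b)+r^\circ(b)$. The rows of $r^\circ(b)$ are the demeaned versions of $m_t(b)'$, where

$$
m_t(b)=J^{-1/2}\sum_jg(x_j)\,[\Psi_t(x_j)-\mathbb E\Psi_t(x_j)].
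$$

We have $m_t(a)=0$, and $\partial_bm_t(b)$ has bounded fourth moments by (A.18). Integrating this derivative over $b$ and using independence across markets gives

$$
\sup_b\|r^\circ(b)\|_F=O_p(\sqrt T),\qquad
\sup_b\Big\|r^\circ(b)'\bar z-\sum_t\mathbb E[m_t(b)\bar z_t']\Big\|_F=O_p(\sqrt T). \tag{A.21}
$$

Demeaning does not affect the second bound, because $\sum_t\bar z_t=O_p(\sqrt T)$.

Since $s_{kt}=s_{0t}\exp(\bar\delta_{kt}+\beta w_{kt}+K_{kt})$, Stein's identity yields

$$
\mathbb E[m_t(b)\bar z_t']=\beta\,\mathbb E\Big[Js_{0t}\cdot J^{-2}\sum_{j,k}g(x_j)N_t(x_j,x_k)g(x_k)'\,e^{\beta w_{kt}}e^{K_{kt}-\mathbb EK_{kt}}\Big].
$$

By (A.17) and (A.18), replacing the last factor by one causes an error $O(J^{-1/2})$. Since $N_t(x,\cdot)$ is bounded in $C^1$, (A.1) allows us then to replace $e^{\beta w_{kt}}$ by $e^{\beta^2/2}$, with an error of the same order. Both errors are uniform in $b$.

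After these replacements, the sum over $t$ equals $\beta e^{\beta^2/2}\sum_t\mathbb E[Js_{0t}]$ times a matrix of the form in Lemma A.4. Any matrix $M$ satisfies $\|\widehat\Pi M\|_F\ge\mathrm{sv}_{R+1}(M)$. Put

$$
\Theta=\sqrt T\,|\widehat a^{\,R+1}-a^{R+1}| .
$$

Lemma A.4, (A.17) and (A.21) now give

$$
\|\widehat\Pi\,r^\circ(\widehat a)'\bar z\|_F\ge\sqrt T\,[c\,\Theta-O_p(1)]. \tag{A.22}
$$

*Part 5: the remaining component.* Let $\ell=T^{-1/(2R+2)}$, and cover $[0,A]$ by the intervals $I_i=[a+i\ell,a+(i+1)\ell]\cap[0,A]$, $i\in\mathbb Z$. By Lemma A.1, on each nonempty $I_i$ the matrix $\mathbb Er(b)$ differs from a Taylor polynomial of degree $2R+1$ in $b$ by at most $C\sqrt{JT}\,\ell^{2R+2}\le C$ in Frobenius norm.

Let $\Omega_i$ be the orthogonal projection of $\mathbb R^T$ onto the span of the columns of the coefficients of this polynomial. It has bounded rank and does not depend on $w$, so $\mathbb E\|\Omega_i\bar z\|_F^2\le C$. Since $\sum_i(1+|i|)^{-4/3}<\infty$,

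$$
\sup_i\,(1+|i|)^{-2/3}\|\Omega_i\bar z\|_F=O_p(1).
$$

Let $i$ be such that $\widehat a\in I_i$. Then

$$
|i|\le1+|\widehat a-a|/\ell\le1+\Theta^{1/(R+1)}\le2+\Theta .
$$

Let $\bar r$ denote $\mathbb Er(b)$ evaluated at $b=\widehat a$. By (A.20) and (A.21), $\|\bar r\,\widehat\Pi\|_F=O_p(\sqrt T)$. Therefore

$$
\|\widehat\Pi\,\bar r'\bar z\|_F\le\|\bar r\,\widehat\Pi\|_F\|\Omega_i\bar z\|_F+\|(I-\Omega_i)\bar r\|_F\|\bar z\|_F\le O_p(\sqrt T)(1+\Theta)^{2/3}. \tag{A.23}
$$

Combining (A.20), (A.22) and (A.23) gives $\Theta\le O_p(1)(1+\Theta)^{2/3}$. Hence $\Theta=O_p(1)$. ∎

**Proof of Corollary 5.2.** For $\alpha,\alpha_1\ge0$,

$$
|\alpha_1^{2R+2}-\alpha^{2R+2}|\ge\max\left\{|\alpha_1-\alpha|^{2R+2},\ \alpha^{2R+1}|\alpha_1-\alpha|\right\}.
$$

Taking $\alpha_1=\widehat\alpha$ and applying Theorem 5.1 proves (i).

For (ii), choose $\alpha_1\in[0,\sqrt A]$ at distance $2c\Lambda_T(\alpha_0)$ from $\alpha_0$, with $c\le1/2$. Since $\Lambda_T(\alpha_0)\le T^{-1/(4R+4)}$, the mean value theorem gives

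$$
|\alpha_1^{2R+2}-\alpha_0^{2R+2}|\le(4R+4)\,c\,T^{-1/2}.
$$

For small $c$, Theorem 3.1 applies to the test that selects whichever of $\alpha_0$ and $\alpha_1$ is closer to $\widetilde\alpha$. Whenever this test errs, the estimation error is at least $c\Lambda_T(\alpha_0)$. ∎
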